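# Category-Specific Variable Screening and Risk Estimation from Response-Selective Samples with Unknown Prevalences

Claude

*Autonomous unpublished manuscript*

**Abstract** A response-selective sample shows how the predictors are distributed within each of $R\ge3$ categories, but not how common the categories are. We ask whether it reveals the predictors on which the population probability of each category depends. The published claim that one-versus-rest screening finds them without correction is false. We prove that these active sets and all relative risks are nonparametrically identified when each predictor is active for at most $\lceil R/2\rceil$ categories, and that this bound cannot be raised. Under it, prevalences and absolute risks are identified exactly when the relative risks are linearly independent.

We then find the minimax signal strength for sure screening. Assume the same bound, fixed sparsity, $\beta$-Hölder relative risks, and upper and lower bounds on the relative risks and on low-dimensional predictor densities. Let two categories share at most $k\le2\beta$ active predictors. With $m$ observations per category and $\max(m,R)\le p\le e^m$ predictors, the boundary is of order
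$$(\sqrt{\log p}/m)^{2\beta/(4\beta+k)}+\sqrt{(\log p)/m}.$$
Dependent predictors, interactions and arbitrarily rare categories are allowed, and knowing the prevalences does not improve the rate. For fixed $R$ and $\beta>k/2$, under further signal and nondegeneracy conditions, the prevalences are root-$m$ estimable.

**Keywords:** Case-control sampling; Categorical response; Feature screening; Heterogeneity; Identifiability; Minimax rate

## 1 Introduction

Feature screening reduces an ultrahigh dimensional predictor to a short list that retains the important variables (Fan and Lv 2008). Model-free methods for a categorical response include those of Mai and Zou (2013) and Cui et al. (2015). They seek one pooled set of variables. Xie et al. (2020) asked for more: for each category $r$, the set $\mathcal A_r$ of predictors on which $\Pr(Y=r\mid X)$ depends. They also asked that these sets be found from response-selective samples, such as case-control samples, which are the usual way to study rare categories. They left interactions as an open problem.

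These two demands conflict. Changing the class proportions multiplies each class probability by a constant and divides all of them by a common function of $X$. That function carries the variables of one category into the others. Theorem 2 of Xie et al. (2020) asserts that their statistic needs no correction, and Example 1 below disproves it. Qin et al. (2025) noticed that one-versus-rest utilities vary with the class proportions, but their target is the pooled set. Chen and Chang (2022) select class-specific variables in another sense, taking irrelevant coordinates to be uniformly distributed.

Reweighting removes the distortion if the prevalences are known (van der Laan 2008). Without them, case-control data in general identify odds ratios but not relative or absolute risks (Prentice and Pyke 1979; King and Zeng 2002). Known exceptions use a parametric link (Cosslett 1981), a logistic model with a specified independence (Chatterjee and Carroll 2005), or known marginal structure in a discrete model (Evans and Didelez 2015). The last is closest in spirit to this work. In screening, however, the structure is the unknown.

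This paper shows that heterogeneity supplies the missing information, even when its pattern is unknown.

- Theorem 1 gives the sharp threshold for identifying the active sets, a generic result beyond it, and a criterion for identifying absolute risks.
- Theorems 2 and 3 give matching bounds for screening and for estimating relative risks, under the regularity conditions in the abstract. A prospective sample of the same total size with known prevalences has no better minimax rate.
- Theorem 4 estimates the prevalences when they are identified. Under stronger conditions it converts the sample into an approximate cohort.
- Theorem 5 repairs the marginal statistic of Xie et al. under a marginal version of the threshold.

Several tools are borrowed. Identification by a median or a majority is familiar from the study of invalid instruments (Han 2008; Kang et al. 2016). Our pairwise tournament is modeled on Birgé (2006). Comminges and Dalalyan (2012) obtained separation rates of our form for one sparse function in Gaussian white noise, where the exponent involves the number of active variables. Yang and Tokdar (2015) give analogous estimation rates. Here the functions to be screened are observed only through their ratios, the design is unknown, and the exponent involves only the overlap between categories.

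Section 2 states the methods and results, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Main results and methodologies

### 2.1 Identification from response-selective samples

Let $Y\in\{1,\dots,R\}$ with $R\ge3$, and let $X$ have a positive density $g$ on $[0,1]^p$. Write
$$\pi_r=\Pr(Y=r),\qquad \eta_r(x)=\Pr(Y=r\mid X=x),\qquad \rho_r=\eta_r/\pi_r$$
for the prevalence, the absolute risk and the relative risk. Each $\eta_r$ is assumed positive and continuous. Category $r$ has density $f_r=\rho_rg$, and
$$\sum_r\pi_r\rho_r\equiv1.\tag{1}$$
Let $\mathcal A_r$ be the set of coordinates on which $\eta_r$ depends, and let $E_j=\{r:j\in\mathcal A_r\}$.

We observe $m$ independent draws from each $f_r$. For unequal or random class counts, condition on the labels and let $m$ be the smallest count. The sampling distribution determines the continuous functions
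$$\theta_{rt}=\log(f_r/f_t)=\log\rho_r-\log\rho_t.$$

Let $\|\cdot\|$ be the Lebesgue $L_2$ norm on a unit cube. For $x'\in[0,1]$, put
$$\Delta_jh(x,x')=h(x_1,\dots,x_{j-1},x',x_{j+1},\dots,x_p)-h(x).$$
We use two utilities:
$$\omega_{j,r}=\|\Delta_j\log\eta_r\|,\qquad \nu_{j,r}=\min_w\Big\|\Delta_j\log\sum_{t\ne r}w_te^{\theta_{tr}}\Big\|,$$
where $w$ ranges over probability vectors. The first is positive exactly when $j\in\mathcal A_r$, even if $X_j$ acts only through interactions. The second depends only on the class densities.

Consider two alternative conditions.

**(C1).** $|E_j|\le\lceil R/2\rceil$ for every $j$.

**(C2).** Whenever $E_j\ne\emptyset$, there is a value of the other coordinates at which the functions $\Delta_j\rho_t$, $t\in E_j$, of $(x_j,x')$ span a space of dimension $|E_j|-1$.

Condition (C1) quantifies heterogeneity. For $R=3$ it says only that no predictor is active for all three categories. Condition (C2) says that the effects of a predictor obey no linear relation except the one forced by (1). It is automatic for a predictor with $|E_j|\le2$.

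The *sharing graph* joins categories $r$ and $t$ when $\mathcal A_r\cap\mathcal A_t\ne\emptyset$.

**THEOREM 1**

(i) (Median rule) *Under (C1), pointwise,*
$$\Delta_j\log\eta_r=\operatorname*{median}_{1\le t\le R}\Delta_j\theta_{rt}.$$

(ii) (Sharpness) *For every $R\ge3$, there are two populations with $\max_j|E_j|\le\lceil R/2\rceil+1$ that have the same class densities and different active sets.*

(iii) (Generic identification) *Under (C2), $\mathcal A_r=\{j:\nu_{j,r}>0\}$. In every other population with the same class densities, the $r$th active set contains $\mathcal A_r$. Moreover, starting from any population, almost every small perturbation*
$$\eta_t+\sum_{j\in\mathcal A_t}\sum_{l=1}^Ra_{tjl}x_j^l,\qquad \sum_{t\in E_j}a_{tjl}=0,$$
*has the same active sets and satisfies (C2).*

(iv) (Relative and absolute risks) *Consider either the populations satisfying (C1), or those satisfying (C2) and $\bigcap_r\mathcal A_r=\emptyset$. Within either class, the class densities determine $g$ and every $\mathcal A_r$ and $\rho_r$. They determine $\pi$, and hence every $\eta_r$, if and only if $\rho_1,\dots,\rho_R$ are linearly independent. Linear independence implies that the sharing graph is connected, and under (C2) the converse holds.*

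### 2.2 Category-specific screening at the minimax rate

Fix integers $1\le k\le s$ and constants $\beta>0$ and $B\ge2$.

**(C3).** $|\mathcal A_r|\le s$ and $|\mathcal A_r\cap\mathcal A_t|\le k$ for all $r\ne t$.

**(C4).** Each $\rho_r$ takes values in $[1/B,B]$ and has $\beta$-Hölder norm at most $B$.

**(C5).** Every set of at most $6s$ predictors has population density between $1/B$ and $B$.

With $k=s$, Condition (C3) is sparsity alone. Condition (C4) concerns relative risks, so it puts no lower bound on the prevalences. Condition (C5) requires no smoothness of $g$.

Constants $c,C,C_1,\dots$ depend only on $(s,\beta,B)$ unless stated otherwise. In particular they do not depend on $R$ or $\pi$. Set
$$L=\log\max(p,m,R),\qquad \epsilon=m^{-\beta/(2\beta+k)}+\sqrt{L/m},\qquad \delta=(\sqrt L/m)^{2\beta/(4\beta+k)}+\sqrt{L/m}.$$
We always have $\delta\le C\epsilon$, and the two are of the same order when $L\ge m^{k/(2\beta+k)}$.

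By Lemma 1, identity (1) forces each $\rho_r$ to be a sum of functions of at most $k$ variables. Let $\mathcal H$ be the class of such sums that involve at most $s$ variables in total and satisfy the bounds in (C4). Let $\mathcal N\subset\mathcal H$ be a smallest $\epsilon$-net in the supremum norm.

For $K=M^k$ with $M$ an integer, let $V_J(K)$ be the span of the piecewise polynomials in at most $k$ of the coordinates in $J$. These have degree less than $\beta$ in each coordinate and use the regular grid of mesh $1/M$.

Split each class into three folds of size $m'=\lfloor m/3\rfloor$. For a pair $r<t$ and a fold, toss fair coins $Z_i$. Let $X_i$ be the $i$th observation of class $r$ if $Z_i=1$, and of class $t$ otherwise. These pairs are i.i.d., with
$$\Pr(Z=1\mid X)=q(X),\qquad q=\rho_r/(\rho_r+\rho_t).$$

**Step 1 (Pairwise fits).** On fold 1, fit $a/(a+b)$ to $Z$ by least squares over $a,b\in\mathcal N$. Set $\hat\theta_{rt}=-\hat\theta_{tr}=\log(a/b)$ and $\hat\theta_{rr}=0$.

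**Step 2 (A reference category for each predictor).** For each $j$, put $\hat d_{rt}=\|\Delta_j\hat\theta_{rt}\|$ and $\gamma=C_1\epsilon$, and run the following tournament.

- Call $t$ a *candidate* if $\hat d_{tu}\le\gamma$ for at least $\lfloor R/2\rfloor$ values of $u$, counting $u=t$.
- Say that $t'$ *beats* $t$ if $\hat d_{t'u}<\hat d_{tu}$ for more than $R/2$ values of $u$.
- The *score* of $t$ is the largest $\hat d_{tt'}$ over candidates $t'$ that beat it, or zero if there are none.

Let $t_j$ be a candidate with the smallest score, or any category if there is no candidate. Set $\hat\omega_{j,r}=\hat d_{rt_j}$.

**Step 3 (Relative risks).** Let $a_r\in\mathcal N$ minimize $\max_j\|\Delta_j(\log a-\hat\theta_{rt_j})\|$. Let $\hat c_r$ be the mean of $1/a_r(X)$ over class $r$ in fold 1. Set $\hat\rho_r=\hat c_ra_r$.

**Step 4 (Refinement).** Use this step only if $\beta\ge k/2$ and $L\le m^{k/(2\beta+k)}$. Take $K=\lceil\delta^{-1/\beta}\rceil^k$ and $\lambda=C_2KL/m$. For $r<t$, put
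$$\tilde\theta=\log(\hat\rho_r/\hat\rho_t),\qquad \tilde q=\frac{\hat\rho_r}{\hat\rho_r+\hat\rho_t},\qquad U_i=\frac{Z_i-\tilde q(X_i)}{\tilde q(X_i)\{1-\tilde q(X_i)\}}.$$
For $|J|\le4s$, let $J^+$ be $J$ together with the variables of $\hat\rho_r$ and $\hat\rho_t$. Let $\psi$ be an orthonormal basis of $V_{J^+}(K)$, and put $\phi=(\psi/\hat\rho_r,-\psi/\hat\rho_t)$. On fold $l=2,3$, compute
$$\hat G=\frac1{m'}\sum_i\phi(X_i)\phi(X_i)^\top,\qquad \hat\theta^{\,l}_J=\tilde\theta+\phi^\top(\hat G+\lambda I)^{-1}\frac1{m'}\sum_i\phi(X_i)U_i.$$
For each $j$, define
$$\hat d(J)=\max\{\langle\Delta_j\hat\theta^{\,2}_J,\Delta_j\hat\theta^{\,3}_J\rangle,0\}^{1/2},\qquad \hat d_{rt}=\hat d_{tr}=\min_{|J|\le2s}\max_{|J'|\le2s}\hat d(J\cup J'),$$
and $\hat d_{rr}=0$. Recompute $\hat\omega_{j,r}$ by the tournament, using these distances and $\gamma=C_3\delta$.

**THEOREM 2** *Suppose (C1) and (C3)–(C5) hold, $m$ exceeds a constant, and $L\le m$. For suitable constants, the following hold together with probability at least $1-e^{-L}$.*

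(i) (Relative risks) $\max_r\|\hat\rho_r-\rho_r\|\le C\epsilon$.

(ii) (Sure screening without false discoveries) *If $\beta\ge k/2$ or $L\ge m^{k/(2\beta+k)}$, then*
$$\max_{j,r}|\hat\omega_{j,r}-\omega_{j,r}|\le C_4\delta.$$
*Hence $\hat{\mathcal A}_r=\{j:\hat\omega_{j,r}>C_4\delta\}$ satisfies*
$$\{j:\omega_{j,r}>2C_4\delta\}\subset\hat{\mathcal A}_r\subset\mathcal A_r\quad\text{for all }r.$$
*If every nonzero $\omega_{j,r}$ exceeds $2C_4\delta$, all active sets are recovered exactly and active predictors rank above inactive ones. For the remaining values of $\beta$ and $L$, the same statements hold with $\epsilon$ in place of $\delta$.*

(iii) (Beyond the threshold) *Let $\hat\nu_{j,r}$ be $\nu_{j,r}$ computed from the fits of Step 1. Then $\max_{j,r}|\hat\nu_{j,r}-\nu_{j,r}|\le C\epsilon$. This part does not need (C1).*

**Remark 1.** Suppose the relative risks are fixed, (C2)–(C5) hold, and $L=o(m)$. By Theorems 1(iii) and 2(iii), thresholding $\hat\nu_{j,r}$ at $C\epsilon$ recovers all active sets with probability tending to one. This covers predictors that are active for every category.

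**THEOREM 3** *Let $\max(m,R)\le p\le e^m$, with $m$ exceeding a constant. Restrict attention to populations satisfying (C1) and (C3)–(C5) with $g\equiv1$ and $\pi_r\equiv1/R$. The data may be $m$ observations per category or a prospective sample of size $Rm$.*

(i) (Screening lower bound) *For every rule with $|\hat{\mathcal A}_1|\le\sqrt p$, there is such a population whose nonzero $\omega_{j,r}$ are all at least $c\delta$ and for which $\Pr(\mathcal A_1\subset\hat{\mathcal A}_1)\le2p^{-1/8}$.*

(ii) (Estimation lower bound) *For every estimator $\hat\rho_1$, there is such a population for which $\Pr(\|\hat\rho_1-\rho_1\|\ge c\epsilon)\ge1/2$.*

Thus, for $\beta\ge k/2$, signals above a constant multiple of $\delta$ permit exact recovery. Below another multiple, even a list of $\sqrt p$ predictors fails.

### 2.3 Prevalences and absolute risks

Define
$$\mu=\min_{|z|_1=1}\Big\|\sum_rz_r\rho_r\Big\|.$$
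By Theorem 1, $\mu>0$ is exactly the condition for identifying $\pi$ under (C1). Let $\tilde\pi$ minimize $\|\sum_rw_r\hat\rho_r-1\|$ over probability vectors $w$.

**THEOREM 4** *Assume the conditions of Theorem 2 and $\mu>0$.*

(i) (Absolute risks) *With probability at least $1-e^{-L}$,*
$$|\tilde\pi-\pi|_1+\sum_r\|\tilde\pi_r\hat\rho_r-\eta_r\|\le C\epsilon/\mu.$$

*For the next two parts, take $3m$ observations per category and let $m\to\infty$, with $R$ fixed and $\beta>k/2$. Assume that $\mu$ and $\min_r\pi_r$ are bounded away from zero and that every nonzero $\omega_{j,r}$ exceeds $2C_4\delta$. Assume also that the predictors in $\bigcup_r\mathcal A_r$ have joint density between $1/B$ and $B$.*

(ii) (Root-$m$ prevalences) *There is an estimator with $\hat\pi-\pi=O_P(m^{-1/2})$.*

(iii) (Synthetic cohort) *For any $n=o(m)$, one can generate from the data a sample whose total variation distance from $n$ i.i.d. population draws of $(X,Y)$ tends to zero.*

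Under these conditions, any procedure designed for prospective data can be run on the synthetic cohort. Its error probabilities change by $o(1)$.

### 2.4 A fast marginal version

In this subsection we assume only that the class distribution functions $F_{j,r}$ of $X_j$ are continuous. Put $F_j=\sum_t\pi_tF_{j,t}$. The population utility of Xie et al. is $\tau_{j,r}=\int F_{j,r}\,dF_j-1/2$.

Let $U_{j,rt}$ be the Mann–Whitney estimate of $\int F_{j,r}\,dF_{j,t}$, with $U_{j,rr}=1/2$. Their statistic essentially averages these estimates over $t$ with the sampling proportions as weights. We use instead
$$\hat\tau_{j,r}=\operatorname*{median}_{1\le t\le R}U_{j,rt}-1/2,$$
which can be computed for all $j$ and $r$ in $O(pR^2m\log m)$ operations.

**THEOREM 5** (Marginal screening) *Suppose that for each $j$, $X_j$ is independent of $I(Y=r)$ in the population for all but at most $\lceil R/2\rceil$ values of $r$. Then, for every $x>0$,*
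$$\Pr\Big(\max_{j,r}|\hat\tau_{j,r}-\tau_{j,r}|\ge x\Big)\le2pR^2e^{-2mx^2}.$$

**Remark 2.** With total sample size $n=Rm$, $R=O(n^\xi)$ and $x\asymp n^{-\kappa}$, this gives the exponent $n^{1-2\kappa-\xi}$ claimed by Xie et al. If the predictors are independent and $k=1$, Lemma 1 makes every $\rho_r$ additive. Marginal dependence is then equivalent to $j\in\mathcal A_r$, and the hypothesis of Theorem 5 is (C1).

## 3 Examples

Put $\varphi(x)=x-1/2$.

**Example 1 (Uncorrected screening fails).** Let $R=5$ and $f_r=1+a_r\varphi(x_1)$, with
$$a=(1,\tfrac18,-\tfrac12,0,0),\qquad \pi=(1,8,4,1,1)/15.$$
Then $g\equiv1$, and $X_1$ is active exactly for categories 1, 2 and 3. Thus (C1) holds. Integration gives $\tau_{1,r}=-a_r/12$, and all other $\tau_{j,r}$ vanish.

Sample the five categories with equal probabilities. The pooled density becomes $1+\varphi(x_1)/8=f_2$, and the statistic of Xie et al. converges to $(1/8-a_r)/12$. It therefore selects $X_1$ for categories 4 and 5, where it is inactive.

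In the sample, $X$ is independent of $I(Y=2)$ and has independent coordinates. The $p$ rank statistics for category 2 are thus exchangeable, and its only active predictor is ranked at random. The conditions of their Theorem 2 hold for this category, but its sure screening and ranking conclusions fail. Their proof equates the sampled and population utilities, overlooking that the integrating distribution $F_j$ changes with the design.

**Example 2 (The threshold is sharp).** Let $h=\lfloor R/2\rfloor-1$ and $f_r=1+a_r\varphi(x_1)$. Set $a_r=0$ for $\max(h,1)$ categories and $a_r=1/4$ for $h$ categories. At least two categories remain. Give them the values $\pm1/2$, using both signs.

There are positive prevalence vectors with $\sum\pi_ra_r=0$ and $\sum\pi'_ra_r=1/4$. In either population, $X_1$ is inactive exactly for the categories whose $a_r$ equals this mean. Hence $|E_1|\le R-h=\lceil R/2\rceil+1$ in both. A category with $a_r=0$ has active set $\emptyset$ under $\pi$ and $\{1\}$ under $\pi'$. Multiplying $\varphi$ by a small constant ensures (C3)–(C5).

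**Example 3 (Sparsity alone is insufficient).** Let $R$ be even, and put $f_{2i-1}=1+\varphi(x_i)$ and $f_{2i}=1-\varphi(x_i)$ for $i\le R/2$. Population $P_i$ gives prevalence $1/2+1/(2R)$ to category $2i-1$ and $1/(2R)$ to each other category.

Under $P_i$ we have $g=1+\varphi(x_i)/2$. Every active set has at most two elements, and $\mathcal A_1=\{1,i\}$. All the $P_i$ produce the same data distribution. A list containing $\mathcal A_1$ with probability $1-\alpha$ under every $P_i$ must therefore have expected length at least $(1-\alpha)R/2$, at any sample size. This is nearly the whole pooled set.

**Example 4 (Shared controls).** Consider a control category and at least two mutually exclusive diseases with disjoint, nonempty sets of risk factors. Each risk factor is active for one disease and for the controls. Conditions (C1) and (C2) hold, and the sharing graph is a star. All prevalences and absolute risks are therefore identified. No link function, rare-disease approximation or knowledge of the risk factors is needed.

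## 4 Conclusion

Response-selective sampling mixes the variables of different categories. If no predictor is active for more than $\lceil R/2\rceil$ categories, the mixing can be undone from the sample alone. Under (C3)–(C5) with $\beta\ge k/2$, this costs nothing in the minimax screening rate.

The results have limits. The procedure of Section 2.2 uses exhaustive search and knowledge of $(s,k,\beta,B)$, and its constants are for fixed $s$. Only the marginal procedure is computationally cheap. When $\beta<k/2$ and $L<m^{k/(2\beta+k)}$, we place the screening boundary only between $\delta$ and $\epsilon$. Finally, Theorem 4(i) controls absolute error, so it says little about the prevalence of a very rare category. The active sets and relative risks of such categories remain covered by Theorem 2.

## Appendix

"With high probability" means with probability at least $1-e^{-AL}$, where $A$ can be made any fixed number by enlarging the constants. This permits union bounds over $e^{O(L)}$ events. We use three standard facts.

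**(F1)** We have $\|\Delta_jh\|\le\sqrt2\|h\|$, and $\|h-\int h\|^2\le\frac12\sum_j\|\Delta_jh\|^2$ (Efron and Stein 1981).

**(F2)** A bounded $\beta$-Hölder ball in at most $k$ variables has supremum-norm entropy $O(u^{-k/\beta})$ at radius $u$ (van der Vaart and Wellner 1996, Theorem 2.7.1). On each cell of side $1/M$, a member $h$ is within $CM^{-\beta}$ of its Taylor polynomial. Equivalence of norms for polynomials on a cell gives $\|h\|_\infty\le C(M^{k/2}\|h\|+M^{-\beta})$. Optimizing $M$ gives $\|h\|_\infty\le C\|h\|^{2\beta/(2\beta+k)}$.

**(F3)** Take $n$ independent positive semidefinite $D\times D$ matrices, each with mean $I$ and norm at most $b$. Their average is at least $I/2$, except with probability at most $De^{-n/(8b)}$ (Tropp 2012).

Choose an orthonormal basis of the univariate piecewise polynomials that includes the constant. Its tensor products with at most $k$ nonconstant factors form an orthonormal basis of $V_J(K)$. Hence, for $|J|\le6s$, the dimension is at most $CK$ and $|\psi(x)|^2\le CK$.

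By (C4) and (C5), the $L_2$ norm under $g$ or any mixture of the $f_r$ is equivalent to $\|\cdot\|$ for functions of at most $6s$ variables.

**LEMMA 1** *Under (C3) and (C4), $\rho_r\in\mathcal H$. Every member of $\mathcal H$ is a sum of at most $2^s$ orthogonal functions, each of at most $k$ variables and of Hölder norm at most $2^kB$. Also $\log|\mathcal N|\le Cm\epsilon^2$.*

*Proof of Lemma 1.* Let $P_j$ integrate out $x_j$. The orthogonal Hoeffding components of a function $h$ are
$$h_T=\prod_{j\in T}(I-P_j)\prod_{j\notin T}P_j\,h.$$
The component $\rho_{r,T}$ vanishes unless $T\subset\mathcal A_r$. For $T\ne\emptyset$, identity (1) gives $\sum_t\pi_t\rho_{t,T}=0$. If $|T|>k$, at most one active set contains $T$, so every term of this sum is zero. Thus $\rho_r\in\mathcal H$.

Members of $\mathcal H$ have no components of order above $k$, and $P_j$ does not increase Hölder norms. This gives the decomposition. Finally, (F2) gives $\log|\mathcal N|\le C(\epsilon^{-k/\beta}+L)\le Cm\epsilon^2$. ∎

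**LEMMA 2** *Under (C3)–(C5), $\max_{r,t}\|\hat\theta_{rt}-\theta_{rt}\|\le C\epsilon$ with high probability.*

*Proof of Lemma 2.* For $q'=a/(a+b)$ with $a,b\in\mathcal N$, put $D(q')=E(q'-q)^2$. The excess loss $(Z-q')^2-(Z-q)^2$ is bounded by one. It has mean $D(q')$ and variance at most $4D(q')$.

By Bernstein's inequality and Lemma 1, with high probability its empirical mean is within $D(q')/2+C\epsilon^2$ of $D(q')$, for all $q'$ at once. Some $q'$ has $D(q')\le C\epsilon^2$, so the least squares fit obeys a bound of the same order. The functions $q'-q$ involve at most $4s$ variables, and the logit is Lipschitz on the range of $q$ and $q'$. The claim follows. ∎

**LEMMA 3** *Assume (C1) and (C4), and fix $j$. Put $v_t=\Delta_j\log\rho_t$ and $d_{rt}=\|v_r-v_t\|$. If $|\hat d_{rt}-d_{rt}|\le\gamma$ for all $r,t$, the tournament returns $t_j$ with*
$$\|v_{t_j}\|\le(8B^4+2)\gamma,\qquad \max_r|\hat d_{rt_j}-\omega_{j,r}|\le(8B^4+3)\gamma.$$

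*Proof of Lemma 3.* Put $h=\lfloor R/2\rfloor$ and let $\mathcal I$ be the complement of $E_j$. Then $|\mathcal I|\ge h$. Fix $t_0\in\mathcal I$, which is a candidate. We first show that $t_0$ beats every candidate $t$ with $\|v_t\|>8B^4\gamma$.

Every $u\in\mathcal I$ satisfies $\hat d_{t_0u}\le\gamma<\hat d_{tu}$. This suffices if $|\mathcal I|>R/2$. Otherwise $|\mathcal I|=h$, and one more vote is needed.

Choose a set $S$ of $h$ categories $u$ with $\hat d_{tu}\le\gamma$. They satisfy $\|v_u-v_t\|\le2\gamma$, so $S\subset E_j$ and $|E_j\setminus S|\le1$. By the mean value theorem, $\Delta_j\rho_u=b_uv_u$ for functions $b_u$ with values in $[1/B,B]$. With $\pi_S=\sum_{u\in S}\pi_u$, write
$$W=\sum_{u\in S}\frac{\pi_u}{\pi_S}b_uv_u=bv_t+e,\qquad B^{-1}\le b\le B,\quad\|e\|\le2B\gamma.$$
In particular $W\ne0$. But (1) gives $\sum_{u\in E_j}\pi_ub_uv_u=0$. So $E_j\setminus S$ consists of one category $u_0$, and $v_{u_0}$ is a negative constant multiple of
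$$W/b_{u_0}=b'v_t+e',\qquad B^{-2}\le b'\le B^2,\quad\|e'\|\le2B^2\gamma\le\frac{\|v_t\|}{2B^2}.$$
This function has norm at most $2B^2\|v_t\|$, and its inner product with $v_t$ is at least $\|v_t\|^2/(2B^2)$. Consequently
$$d_{tu_0}\ge\Big\langle v_{u_0}-v_t,\frac{v_{u_0}}{\|v_{u_0}\|}\Big\rangle\ge\|v_{u_0}\|+\frac{\|v_t\|}{4B^4}>d_{t_0u_0}+2\gamma.$$
Thus $u_0$ supplies the missing vote.

Two categories cannot beat each other. Any candidate $t$ that beats $t_0$ therefore has $\|v_t\|\le8B^4\gamma$, and the score of $t_0$ is at most $(8B^4+1)\gamma$. If $\|v_{t_j}\|>8B^4\gamma$, then $t_0$ beats $t_j$. Minimality of the score of $t_j$ then gives
$$\|v_{t_j}\|-\gamma\le\hat d_{t_jt_0}\le(8B^4+1)\gamma.$$
This proves the first bound. The second follows because $\omega_{j,r}=\|v_r\|$. ∎

**LEMMA 4** *Assume (C3)–(C5), $\beta\ge k/2$ and $L\le m^{k/(2\beta+k)}$. Condition on a first fold for which $\max_r\|\hat\rho_r-\rho_r\|\le C\epsilon$. With high probability, the distances of Step 4 satisfy $\big|\hat d_{rt}-\|\Delta_j\theta_{rt}\|\big|\le C\delta$ for all $j,r,t$.*

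*Proof of Lemma 4.* In this regime,
$$K^{-\beta/k}\le\delta,\qquad KL\asymp m^2\delta^4,\qquad \sqrt m\,\epsilon^2\le C,\qquad \epsilon^{1+2\beta/(2\beta+k)}\le C\delta.\tag{A.1}$$
The last bound follows from $\delta\ge m^{-2\beta/(4\beta+k)}$ and $(4\beta+k)^2\ge2(2\beta+k)^2$. Fix $r<t$ and a set $J\supset\mathcal A_r\cup\mathcal A_t$ with $|J|\le4s$. Write $\theta=\theta_{rt}$.

*Linearization.* Put $u_r=\rho_r-\hat\rho_r$. Applying (F2) to its Hoeffding components gives $\|u_r\|_\infty\le C\epsilon^{2\beta/(2\beta+k)}$. By Bernstein's inequality, its empirical $L_2$ norm on folds 2 and 3 is at most $C\epsilon$ with high probability. By (A.1), the Lebesgue and empirical $L_2$ norms of $u_r^2+u_t^2$ are therefore $O(\delta)$.

Taylor expansion shows that both $\theta-\tilde\theta$ and $E(U\mid X)$ equal
$$u_r/\hat\rho_r-u_t/\hat\rho_t+O(u_r^2+u_t^2)$$
pointwise. Approximate $u_r$ and $u_t$ uniformly within $C\delta$ by members of $V_{J^+}(K)$. This gives a coefficient vector $b$ with $|b|\le C\epsilon$ such that
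$$\|\theta-\tilde\theta-\phi^\top b\|\le C\delta,\qquad \|e\|_{m'}\le C\delta.$$
Here $e=E(U\mid X)-\phi^\top b$, and $\|\cdot\|_{m'}$ is the empirical norm.

*The Gram matrix.* Let $G=E\phi\phi^\top$ and $G_0=\int\phi\phi^\top$, so that $G\succeq cG_0$. Apply (F3) to
$$(G+\lambda I)^{-1/2}\{\phi(X_i)\phi(X_i)^\top+\lambda I\}(G+\lambda I)^{-1/2}.$$
These matrices have norm at most $1+CK/\lambda=1+Cm/(C_2L)$. For large $C_2$ and $m$, with high probability,
$$\hat G+\lambda I\succeq c(G_0+\lambda I).\tag{A.2}$$

*Bias and noise.* Condition also on the predictors in folds 2 and 3. The conditional mean of the ridge coefficient differs from $b$ by
$$y=(\hat G+\lambda I)^{-1}\Big\{-\lambda b+\frac1{m'}\sum_i\phi(X_i)e(X_i)\Big\}.$$
By Cauchy–Schwarz and (A.1),
$$\{y^\top(\hat G+\lambda I)y\}^{1/2}\le\sqrt\lambda\,|b|+\|e\|_{m'}\le C(\sqrt m\,\delta^2\epsilon+\delta)\le C\delta.$$
By (A.2), $\|\phi^\top y\|\le C\delta$. Hence $\hat\theta^{\,l}_J=\theta+S_l+N_l$, where $S_l$ is conditionally fixed with $\|S_l\|\le C\delta$, and
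$$N_l=\phi^\top(\hat G+\lambda I)^{-1}\frac1{m'}\sum_i\phi(X_i)\xi_i.$$
The variables $\xi_i=U_i-E(U_i\mid X_i)$ are independent, centered and bounded.

For a fixed function $a$, put $z=\int a\phi$. The squared coefficients of the $\xi_i$ in $\langle a,N_l\rangle$ sum to at most
$$\frac1{m'}z^\top(\hat G+\lambda I)^{-1}z\le\frac Cm z^\top(G_0+\lambda I)^{-1}z\le\frac{C\|a\|^2}m.$$
So $\langle a,N_l\rangle$ is sub-Gaussian with variance proxy $C\|a\|^2/m$. Since $N_l$ lies in a space of dimension $O(K)$, a net of its unit sphere gives $\|N_l\|^2\le C(K+L)/m$ with high probability.

*The inner product.* Put $d=\|\Delta_j\theta\|$ and expand $\langle\Delta_j\hat\theta_J^{\,2},\Delta_j\hat\theta_J^{\,3}\rangle$. The part without noise is $d^2+O(d\delta+\delta^2)$. With high probability, the terms linear in the noise are $O\{(d+\delta)\sqrt{L/m}\}$.

The functions $N_2$ and $N_3$ are independent. Conditioning on $N_2$ shows that the remaining term is, with high probability,
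$$O(\|N_2\|\sqrt{L/m})=O\{\sqrt{(K+L)L}/m\}=O(\delta^2).$$
Thus $|\hat d(J)^2-d^2|\le C(d\delta+\delta^2)$, which implies $|\hat d(J)-d|\le C\delta$.

A union bound makes this hold for all $j,r,t$ and all admissible $J\supset\mathcal A_r\cup\mathcal A_t$. In the minimum defining $\hat d_{rt}$, the choice $J=\mathcal A_r\cup\mathcal A_t$ gives $\hat d_{rt}\le d+C\delta$. For any $J$, the choice $J'=\mathcal A_r\cup\mathcal A_t$ in the maximum gives $\hat d_{rt}\ge d-C\delta$. ∎

*Proof of Theorem 1.* (i) The function $v_t=\Delta_j\log\rho_t$ has the sign of $\Delta_j\rho_t$. By (1), at each point either all $v_t$ vanish or both signs occur. Each sign therefore occurs at most $\lceil R/2\rceil-1<R/2$ times. The median of the $v_t$ is zero, and the median of $\Delta_j\theta_{rt}=v_r-v_t$ is $v_r$.

(ii) This is Example 2.

(iii) Suppose $j\notin\mathcal A_r$. The weights $w_t=\pi_t/(1-\pi_r)$ give
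$$\sum_{t\ne r}w_te^{\theta_{tr}}=\frac{1-\eta_r}{(1-\pi_r)\rho_r},$$
which is free of $x_j$. Hence $\nu_{j,r}=0$. This implication holds in every population.

Now assume (C2), and suppose that $j\in\mathcal A_r$ but $\nu_{j,r}=0$. Then $\sum_{t\ne r}w_t\rho_t=h\rho_r$ for some $w$ and a positive function $h$ free of $x_j$. At the point supplied by (C2),
$$\sum_{t\in E_j\setminus\{r\}}w_t\Delta_j\rho_t-h\Delta_j\rho_r=0.$$
Every linear relation there is proportional to $(\pi_t)_{t\in E_j}$. The coefficient of $r$ is negative, so all coefficients are negative. But $|E_j|\ge2$ by (1), and $w_t\ge0$. This contradiction proves $\mathcal A_r=\{j:\nu_{j,r}>0\}$. The first implication then gives the containment for every other compatible population.

For genericity, fix $j$ and set the other coordinates to zero. The Gram determinant of $|E_j|-1$ of the perturbed functions $\Delta_j\eta_t$ is a polynomial in the coefficients $a$. It is nonzero when these categories receive large multiples of distinct monomials, so it is nonzero almost everywhere. The remaining function is minus their sum and is then also nonzero. Thus $E_j$ is unchanged and (C2) holds.

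(iv) By (i) or (iii), two populations in the same class with the same $f_r$ have the same active sets. The ratio $g'/g=\rho_r/\rho'_r$ depends only on $\mathcal A_r$, for every $r$. These sets have empty intersection, so the ratio is constant and hence equal to one.

The compatible prevalences are therefore the positive solutions of (1). If the $\rho_r$ are linearly independent, the solution is unique. If $\sum z_r\rho_r=0$ with $z\ne0$, integration against $g$ gives $\sum z_r=0$. Adding a small multiple of $z$ to $\pi$ then gives another population in the class.

If the sharing graph is disconnected, each $E_j$ lies within one component. The sum of the $\eta_r$ over a component is then free of every coordinate. Two such constant sums give a linear dependence. Conversely, under (C2), a relation $\sum z_r\eta_r=0$ forces $z$ to be constant on every $E_j$. If the graph is connected, $z$ is constant and hence zero. ∎

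*Proof of Theorem 2.* (i) By Lemmas 2 and 3, with high probability,
$$\max_{j,r}\|\Delta_j(\hat\theta_{rt_j}-\log\rho_r)\|\le C\epsilon.$$
The net point nearest to $\rho_r$ thus has criterion $O(\epsilon)$ in Step 3, and so $\max_j\|\Delta_j\log(a_r/\rho_r)\|\le C\epsilon$. At most $2s$ coordinates contribute. By (F1), there is $c_r\in[B^{-2},B^2]$ with $\|c_ra_r-\rho_r\|\le C\epsilon$. It follows that
$$\int f_r/a_r=\int(\rho_r/a_r)g=c_r+O(\epsilon).$$
Hoeffding's inequality, applied uniformly over $\mathcal N$, gives $\hat c_r=c_r+O(\epsilon)$. This proves (i).

(ii) If Step 4 is used, combine Lemmas 4 and 3. Otherwise Lemmas 2 and 3 give error $O(\epsilon)$, which is $O(\delta)$ when $L\ge m^{k/(2\beta+k)}$. The statements about selection and ranking follow from the uniform error bound.

(iii) All $e^{\theta_{tr}}$ and $e^{\hat\theta_{tr}}$ lie in $[B^{-2},B^2]$. For every probability vector $w$, pointwise,
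$$\Big|\log\sum_tw_te^{\hat\theta_{tr}}-\log\sum_tw_te^{\theta_{tr}}\Big|\le B^4\sum_tw_t|\hat\theta_{tr}-\theta_{tr}|.$$
Apply Lemma 2 and (F1). ∎

*Proof of Theorem 3.* We use the random-sign construction of nonparametric testing (Ingster and Suslina 2003). Choose a smooth $\chi$ supported inside $(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$. Form $\lfloor p/k\rfloor$ disjoint blocks $T$ of $k$ coordinates. For $K=M^k$ signs $\sigma_i$, define
$$u_{T,\sigma}=a\sum_{i\in\{0,\dots,M-1\}^T}\sigma_i\prod_{j\in T}\chi(Mx_j-i_j).$$
Take $\rho_1=1+u_{T,\sigma}$, $\rho_2=1-u_{T,\sigma}$, and $\rho_r=1$ otherwise. If $a\le c_0M^{-\beta}$ for a small constant $c_0$, all conditions hold. Also $\mathcal A_1=\mathcal A_2=T$. Since $\|\Delta_ju_{T,\sigma}\|=\sqrt2a$ for $j\in T$, the nonzero utilities $\omega_{j,r}$ are at least $a/2$.

Let $P_0$ be the law of the data when $u=0$. Under either sampling scheme, the likelihood ratios satisfy
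$$E_0\Lambda_u\Lambda_{u'}\le\exp(2m\langle u,u'\rangle).$$
Indeed, the left side is $(1+\langle u,u'\rangle)^{2m}$ or $(1+2\langle u,u'\rangle/R)^{Rm}$.

(i) Take $a=c_1\delta$ and $M=\lfloor(c_0/a)^{1/\beta}\rfloor$, so that $K\ge ca^{-k/\beta}$. Let $\Lambda_T$ be the likelihood ratio averaged over uniform signs. For small $c_1$,
$$E_0\Lambda_T^2\le\cosh(2ma^2/K)^K\le\exp\{\min(2ma^2,\,2m^2a^4/K)\}\le p^{1/4}.$$
The average over blocks of $P_0(T\subset\hat{\mathcal A}_1)$ is at most $2p^{-1/2}$. By Cauchy–Schwarz, the success probability averaged over blocks and signs is at most $(2p^{-1/4})^{1/2}$. This proves (i).

(ii) Each alternative has Kullback–Leibler divergence at most $2ma^2$ from $P_0$. First take $M=1$, $a=c_1\sqrt{L/m}$ and one function per block. This gives at least $e^{L/2}$ functions at mutual distance $\sqrt2a$.

Next take one block, $M=\lceil m^{1/(2\beta+k)}\rceil$ and $a=c_1m^{-\beta/(2\beta+k)}$. The Varshamov–Gilbert bound gives $e^{cK}$ sign vectors whose functions are at mutual distance at least $a/2$.

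In both families the divergence is a small fraction of the logarithm of the family size. Fano's inequality (Tsybakov 2009, Chapter 2) gives the two terms of $\epsilon$. ∎

*Proof of Theorem 4.* (i) By (1), Theorem 2(i) and the definition of $\tilde\pi$,
$$\mu|\tilde\pi-\pi|_1\le\Big\|\sum_r\tilde\pi_r\rho_r-1\Big\|\le\Big\|\sum_r\pi_r\hat\rho_r-1\Big\|+C\epsilon\le C\epsilon.$$
The bound for absolute risks follows from the triangle inequality and $\mu\le B$.

(ii) We reduce the problem to a partially linear series regression, as in Donald and Newey (1994). Constants may now depend on $R$ and on the assumed lower bounds.

Divide the data into three batches of $m$ observations per category. The first batch recovers every $\mathcal A_r$ with probability tending to one. Repeat Steps 1–3 on that batch using only the selected predictors, and recompute $\tilde\pi$. On the recovery event, this coincides with a run on the fixed set $\mathcal A=\bigcup_r\mathcal A_r$, for which $L=\log m$. Hence, with probability tending to one,
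$$\max_r\|\hat\rho_r-\rho_r\|+|\tilde\pi-\pi|_1\le C\epsilon_0,\qquad \epsilon_0=m^{-\beta/(2\beta+k)}=o(m^{-1/4}).$$
Condition on such a first batch, and put $z^*=\tilde\pi-\pi$.

Draw labels $Y_1,\dots,Y_m$ from $\tilde\pi$, and let $X_i$ be the $i$th observation of class $Y_i$ in the second batch. Put $W_{it}=I(Y_i=t)/\tilde\pi_t$. Writing $\rho=(\rho_1,\dots,\rho_R)^\top$, we have
$$E(W_t\mid X)=\frac{\rho_t}{1+z^{*\top}\rho}=\rho_t-\hat\rho_t\,z^{*\top}\hat\rho+e_t,\qquad\|e_t\|\le C\epsilon_0^2.\tag{A.3}$$
Take $K\asymp m^{k/(2\beta)}$. Let $\mathcal F$ be the linear space of vector functions
$$F=(a_t-\hat\rho_t\,z^\top\hat\rho)_{t\le R},\qquad a_t\in V_{\mathcal A_t}(K),\quad\sum_rz_r=0.$$
We claim that
$$|z|_1\le C\|F\|\quad\text{on }\mathcal F.\tag{A.4}$$

To see this, let $F^0$ be $F$ with $\rho$ in place of $\hat\rho$. Then $\|F-F^0\|\le C\epsilon_0|z|_1$. For each $j\in\mathcal A$, Condition (C1) provides $t$ with $j\notin\mathcal A_t$, and for this $t$,
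$$\Delta_j(z^\top\rho)=-\Delta_j(F_t^0/\rho_t).$$
By (F1), $z^\top\rho$ is within $C\|F^0\|$ of a constant. Since $\int z^\top\rho\,g=0$, that constant is also $O(\|F^0\|)$. Therefore $\mu|z|_1\le C\|F\|+C\epsilon_0|z|_1$, which proves (A.4) for large $m$.

It follows that $\|a_t\|\le C\|F\|$ and $\sup_x|F(x)|^2\le CK\|F\|^2$. Since $K\log K=o(m)$, (F3) shows that the empirical norm satisfies $\|F\|_m\ge c\|F\|$ on $\mathcal F$, with probability tending to one. By (A.4), each coordinate of $z$ then has a representation
$$z_u(F)=\langle H_u,F\rangle_m,\qquad H_u\in\mathcal F,\quad\|H_u\|_m\le C.$$
The function $H_u$ depends on the second batch only through the $X_i$.

Let $\hat z$ be the coefficient in the least squares fit of $W$ over $\mathcal F$. Then $\hat z_u=\langle H_u,W\rangle_m$. By (A.3), Lemma 1 and Markov's inequality, $E(W\mid X)$ is within empirical distance
$$O_P(K^{-\beta/k}+\epsilon_0^2)=O_P(m^{-1/2})$$
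of a member of $\mathcal F$ with coefficient $z^*$. This bounds the conditional bias of $\hat z_u$. Its conditional variance is $O(1/m)$, because $W$ is bounded. Thus $\hat\pi=\tilde\pi-\hat z$ has the required rate.

(iii) With probability tending to one, $\hat\pi$ is a probability vector. Otherwise replace it by $\tilde\pi$. Draw $n$ labels from it and attach unused observations from the third batch. Given $\hat\pi$, the Kullback–Leibler divergence from a true cohort is at most
$$n\sum_r(\hat\pi_r-\pi_r)^2/\pi_r=o_P(1).$$
Pinsker's inequality and bounded convergence complete the proof. ∎

*Proof of Theorem 5.* Fix $j$ and $r$, and put $a_t=\int F_{j,r}\,dF_{j,t}-1/2-\tau_{j,r}$. Then $\sum_t\pi_ta_t=0$. Also $a_t=0$ whenever $X_j$ is independent of $I(Y=t)$, since then $F_{j,t}=F_j$. The sign argument of Theorem 1(i) shows that the median of the $a_t$ is zero.

By the two-sample inequality of Hoeffding (1963), each $U_{j,rt}$ deviates from its mean by at least $x$ with probability at most $2e^{-2mx^2}$. The median is 1-Lipschitz in the maximum norm, so a union bound finishes the proof. ∎
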